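# Data-Dependent $k_n$-NN and Kernel Estimators Strongly Consistent for Arbitrary Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kulkarni, Posner, and Sandilya gave nearest neighbor and kernel estimators of a continuous regression function $m$ whose conditional mean-square error at the current point $X_n$ tends to zero for every totally bounded process $X_1,X_2,\ldots$. We give a new choice of the number of neighbors, and of the bandwidth, for which the error itself tends to zero almost surely. The labels need only bounded conditional moments of some unknown order $p>1$. No estimator can do without total boundedness, and no choice of $k_n$ based on the $X_i$ can do with moments of order $1+o(1)$. When $X_n$ may depend on the earlier labels, a refinement of the rule is strongly consistent on any given set whose covering numbers $N(r)$ have $\log\log N(r)$ integrable at zero. This entropy condition is sharp.**

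***Index Terms*—Adaptive sampling, arbitrary random processes, kernel estimate, metric entropy, nearest neighbor estimate, nonparametric regression, strong consistency.**

## I. Introduction

Let $X_1,X_2,\ldots$ be random points of a separable metric space, with no assumption of stationarity, ergodicity, or mixing. Each $X_i$ carries a noisy label $Y_i$ with conditional mean $m(X_i)$. At time $n$ we must estimate $m(X_n)$ from $X_n$ and the earlier pairs. We ask whether ordinary local averages can make the error tend to zero with probability one.

For independent and identically distributed data, local averaging is well understood; see [7], [8], [18], and [10] for recent work in metric spaces. Estimation at a fixed point has been studied for null-recurrent Markov chains [19] and for sub-Gaussian martingale noise [6]. For arbitrary processes, Kulkarni and Posner [15] bounded the time-averaged loss, and time averages remain the criterion in the later theory of universal online learning [3], [5], [11]. Bhattacharjee, So, and Dasgupta [2] let the points depend on past noisy labels. They showed that $k_n$-nearest neighbor (NN) classification can then fail, but is consistent in time average if the sampling is suitably smoothed. Time-average results allow infinitely many large errors. The closest work to ours is that of Kulkarni, Posner, and Sandilya [16]. For continuous $m$ and bounded conditional second moments, their data-dependent estimators satisfy
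$$E\big[|\hat m_n(X_n)-m(X_n)|^2\,\big|\,X_1,\ldots,X_n\big]\to0\quad\text{a.s.}$$
for every totally bounded process. Here the label noise is averaged out, and their NN rule can in fact make infinitely many large errors with probability one (Section VII).

In this correspondence, we obtain almost sure convergence for the same two families of estimators and the same processes, under a weaker moment assumption. The usual device of taking $k_n\gg\log n$ is unavailable, since a region may be visited arbitrarily rarely. Instead, we choose the neighborhoods so that few labels ever receive a large weight. Section II states the assumptions, and Sections III and IV prove the main result for NN and kernel estimators. Section V allows the points to depend on past labels, with no smoothing. Section VI shows that the assumptions are sharp.

## II. Formulation

The points lie in a complete separable metric space $(\mathcal X,\rho)$, and the labels in a separable Hilbert space with norm $|\cdot|$. Let $F(\cdot|x)$ be the conditional distribution of a label and $m(x)$ its mean. Our assumptions are the following.

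(A0) Given the sequence $X_1,X_2,\ldots$, the labels are independent and $Y_i$ has distribution $F(\cdot|X_i)$.

(A1) $\sup_x E[|Y|^p\,|\,X=x]<\infty$ for some $p\in(1,2]$.

(A2) The function $m$ is continuous.

With $p=2$ these are the assumptions of [16]. Our estimators do not depend on $p$. As in [16], a process is *totally bounded* if its path $\{X_1,X_2,\ldots\}$ is almost surely a totally bounded set. We call an estimator *strongly consistent* if
$$\hat m_n(X_n)-m(X_n)\to0\quad\text{a.s.} \tag{1}$$
We also consider the property
$$E\big[|\hat m_n(X_n)-m(X_n)|^p\,\big|\,X_1,\ldots,X_n\big]\to0\quad\text{a.s.}, \tag{2}$$
which for $p=2$ is the conclusion of [16].

Write $\xi_i=Y_i-m(X_i)$, and let $M>0$ be an upper bound for $E[|Y-m(x)|^p\,|\,X=x]$ over all $x$. Put
$$L_n(r)=\#\{i<n:\rho(X_i,X_n)\le r\}.$$

We use two facts repeatedly. The first is from [16]. A totally bounded path has compact closure, on which $m$ is uniformly continuous. Hence an average of values $m(X_i)$, taken over points within distance $o(1)$ of $X_n$, differs from $m(X_n)$ by $o(1)$. We call this difference the *bias*.

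The second is the Bernstein form of an inequality of Pinelis [17, Theorem 3.4]. Let $D_1,D_2,\ldots$ be martingale differences in a separable Hilbert space. Suppose that, almost surely, $|D_i|\le a$ for all $i$ and the conditional second moments of the $D_i$ sum to at most $v$, where $a$ and $v$ are constants. Then for $u>0$,
$$\Pr\Big(\sup_n\Big|\sum_{i\le n}D_i\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2v+au}\Big). \tag{3}$$

## III. A Strongly Consistent Nearest Neighbor Estimator

We begin with a sufficient condition for estimators of the form
$$\hat m_n(X_n)=\sum_{i<n}W_{ni}Y_i .$$
The weights $W_{ni}\in[0,1]$ are functions of $X_1,\ldots,X_n$, and $\sum_iW_{ni}=1$ for all large $n$. The $k_n$-NN estimator gives weight $1/k_n$ to each of the $k_n$ earlier points closest to $X_n$. The proof below is a truncation argument of the kind classical for weighted averages (see, e.g., [13]).

*Theorem 1:* Let the process be totally bounded and assume (A0)–(A2). Suppose that almost surely

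i) $\max\{\rho(X_i,X_n):W_{ni}>0\}\to0$, and

ii) for every $\alpha>1$, both $\sum_n\max_iW_{ni}^\alpha$ and $\sum_i\sup_nW_{ni}^\alpha$ are finite.

Then (1) and (2) hold.

*Proof:* Condition on a totally bounded path satisfying i) and ii). The weights are then constants, and the $\xi_i$ are independent with mean zero. The bias tends to zero by i), so it remains to treat $\sum_iW_{ni}\xi_i$.

Let $\bar W_n=\max_iW_{ni}$ and $w_i=\sup_nW_{ni}$. Both sequences tend to zero by ii), and indices with $w_i=0$ may be ignored. Fix $\theta\in(1/p,1)$ and set $\xi_i'=\xi_i1\{|\xi_i|\le w_i^{-\theta}\}$. Since
$$\sum_i\Pr(\xi_i'\ne\xi_i)\le M\sum_iw_i^{\theta p}<\infty,$$
almost surely only finitely many terms are changed. As $\bar W_n\to0$, it follows that $\sum_iW_{ni}(\xi_i-\xi_i')\to0$ a.s. Also $|E\xi_i'|\le Mw_i^{\theta(p-1)}\to0$, and therefore $\sum_iW_{ni}E\xi_i'\to0$.

For fixed large $n$, put $D_i=W_{ni}(\xi_i'-E\xi_i')$. Because $W_{ni}\le w_i$, we have $W_{ni}|\xi_i'|\le\bar W_n^{1-\theta}$. Thus $|D_i|\le2\bar W_n^{1-\theta}$ and
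$$\sum_iE|D_i|^2\le\bar W_n^{1-\theta}\sum_iW_{ni}E|\xi_i|\le M^{1/p}\bar W_n^{1-\theta}.$$
By (3), for each $\epsilon>0$ there is $c>0$, independent of $n$, such that
$$\Pr\Big(\Big|\sum_iD_i\Big|\ge\epsilon\Big)\le2\exp(-c\bar W_n^{\theta-1})=O(\bar W_n^2).$$
This is summable by ii), and the Borel–Cantelli lemma gives (1).

For (2), let $\tilde\xi_i$ be independent copies of the $\xi_i$. Symmetrization, followed by Jensen's inequality over independent random signs, gives
$$E\Big|\sum_iW_{ni}\xi_i\Big|^p\le E\Big(\sum_iW_{ni}^2|\xi_i-\tilde\xi_i|^2\Big)^{p/2}\le2^pM\sum_iW_{ni}^p\le2^pM\bar W_n^{p-1}\to0 .$$
The conditional law of the error given the path depends only on $X_1,\ldots,X_n$, so (2) follows. □

The main task is to meet ii) on every totally bounded path without knowing its future. We first choose a scale and then a radius.

For each integer $q\ge2$ let $\delta_q=q^{-q^2-1}$. Group the indices into *cells of level $q$* by the usual online net construction (as in [12], [14]). Index $n$ joins the lowest numbered cell whose first point is within $\delta_q/2$ of $X_n$. If there is no such cell, it starts the next one. Two points of one cell are thus within $\delta_q$ of each other. Let

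- $c_n(q)\ge1$ be the number of the cell containing $n$;
- $t_n(q)$ be the number of earlier indices in that cell;
- $C_n(q)=\max_{i\le n}c_i(q)$ be the number of cells so far.

Fix constants $T_q\ge2^q$; until Section V one may take $T_q=2^q$. Define
$$q_n=\max\{q\ge2:\ t_n(q)\ge T_q2^{C_n(q)}\},\qquad t_n=t_n(q_n). \tag{4}$$
If the set in (4) is empty, all our estimators output $0$. Otherwise put $q=q_n$, and let $r_n$ be the first of the radii $r=q^j\delta_q$, $j=0,\ldots,q^2-1$, for which
$$L_n(qr)\le L_n(r)^{1+1/q}. \tag{5}$$
If none of them satisfies (5), let $r_n=q^{q^2}\delta_q=1/q$. Finally, set
$$k_n=L_n(r_n). \tag{6}$$
The $k_n$ nearest neighbors fill a closed ball, so no ties need to be broken. Enlarging a ball until its growth slows is a familiar idea in graph decomposition [1]. Here we can also use the case in which the growth never slows.

*Theorem 2:* Let the path be totally bounded, and let $r_n$ and $k_n$ be as above. Suppose there is a constant $K\ge1$ such that, for all large $n$ and all $i<n$,
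$$W_{ni}\le K/k_n,\qquad\text{and}\qquad W_{ni}=0\ \text{ if }\ \rho(X_i,X_n)>Kr_n . \tag{7}$$
Then conditions i) and ii) of Theorem 1 hold.

*Proof:* Fix $q$. The first points of the cells of level $q$ are more than $\delta_q/2$ apart, so there are finitely many cells. The map $n\mapsto(c_n(q),t_n(q))$ is one-to-one, so $t_n(q)\to\infty$. Hence $q_n$ is defined for all large $n$, and $q_n\to\infty$. Since $r_n\le1/q_n$, condition i) follows.

Put
$$\tau_i(q)=\max\{t_i(q),\,2^{q+c_i(q)}\}.$$
For $\alpha>1$ and integers $b\ge1$, we have $\sum_{t\ge0}\max\{t,b\}^{-\alpha}\le K_\alpha b^{1-\alpha}$, where $K_\alpha=2+1/(\alpha-1)$. Using the one-to-one map again,
$$\sum_{q\ge2}\sum_i\tau_i(q)^{-\alpha}\le K_\alpha\sum_{q\ge2}\sum_{c\ge1}2^{-(\alpha-1)(q+c)}<\infty . \tag{8}$$
By (4), $t_n=\tau_n(q_n)$, so $\sum_nt_n^{-\alpha}<\infty$ for every $\alpha>1$. Since $k_n\ge L_n(\delta_{q_n})\ge t_n$, the first series in ii) converges.

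For the second series, fix $\alpha>\alpha'>1$. Each time $n$ involves only finitely many weights, so we may discard finitely many $n$. We may therefore assume that (7) holds, that the weights sum to one, and that $q=q_n$ satisfies
$$q\ge K+1,\qquad q(\alpha-1)\ge2,\qquad \frac{\alpha}{1+1/q}\ge\alpha'.$$
Call $n$ *slow* if one of the tested radii satisfies (5), and *fast* otherwise.

If $n$ is fast, then (5) has failed $q^2$ times in succession. Therefore
$$k_n\ge L_n(\delta_q)^{(1+1/q)^{q^2}}\ge t_n^{\,q},$$
and
$$\sum_i\sup_{n\text{ fast}}W_{ni}^\alpha\le\sum_{n\text{ fast}}\sum_iW_{ni}^\alpha\le\sum_{n\text{ fast}}(K/k_n)^{\alpha-1}\le K^{\alpha-1}\sum_nt_n^{-2}<\infty .$$

Now let $n$ be slow and $W_{ni}>0$. Every point in the level-$q$ cell of $i$ lies within $Kr_n+\delta_q\le qr_n$ of $X_n$. By (5),
$$t_i(q)\le L_n(qr_n)\le k_n^{1+1/q}.$$
By (4), also $2^{q+c_i(q)}\le t_n\le k_n$. Thus $\tau_i(q)\le k_n^{1+1/q}$, which gives $W_{ni}^\alpha\le K^\alpha\tau_i(q)^{-\alpha'}$. Consequently,
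$$\sum_i\sup_{n\text{ slow}}W_{ni}^\alpha\le K^\alpha\sum_i\sum_{q\ge2}\tau_i(q)^{-\alpha'},$$
and this is finite by (8). □

The $k_n$-NN weights satisfy (7) with $K=1$, so Theorems 1 and 2 yield our main result.

*Corollary 1:* Assume (A0)–(A2). With $k_n$ given by (6), the $k_n$-NN estimator satisfies both (1) and (2) for every totally bounded process.

## IV. A Strongly Consistent Kernel Estimator

We admit the same kernels as [16]. Thus $\phi:[0,\infty)\to[0,\infty)$ is measurable and bounded, vanishes outside some interval $[0,K_0]$, and satisfies $\phi\ge B>0$ on $[0,1]$. The kernel estimator with bandwidth $\epsilon_n$ has weights
$$W_{ni}=\frac{\phi(\rho(X_i,X_n)/\epsilon_n)}{\sum_{j<n}\phi(\rho(X_j,X_n)/\epsilon_n)} .$$
One bandwidth serves all such kernels.

*Corollary 2:* Assume (A0)–(A2). With $\epsilon_n=r_n$, the kernel estimator satisfies both (1) and (2) for every totally bounded process.

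*Proof:* The denominator is at least $BL_n(r_n)=Bk_n$. Hence (7) holds with $K=\max\{K_0,\sup\phi/B\}$, and Theorems 1 and 2 apply. □

## V. Estimators for Adaptive Sampling

Assumption (A0) prevents future points from reacting to past label noise, as they do in feedback control. We now weaken it to the adaptive sampling model considered in [2] and [6].

(A0′) There is a filtration $(\mathcal F_n)_{n\ge0}$ such that $X_n$ is $\mathcal F_{n-1}$-measurable, $Y_n$ is $\mathcal F_n$-measurable, and the distribution of $Y_n$ given $\mathcal F_{n-1}$ is $F(\cdot|X_n)$.

For a nonrandom nonempty set $A\subset\mathcal X$, let $N(r;A)$ be the least number of sets of diameter at most $r$ that cover $A$. Suppose that
$$\int_0^1\log\log\big(3N(r;A)\big)\,dr<\infty. \tag{9}$$
Then there is a nonincreasing integrable function $\psi:[0,\infty)\to(0,\infty)$ such that
$$\psi(u)\ge e^{-u}\quad\text{and}\quad N(\psi(u);A)\le\exp(e^u)\quad\text{for all large }u. \tag{10}$$
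Indeed, let $\psi(u)$ be $e^{-u}$ plus the length of the initial interval of $(0,1)$ on which the integrand in (9) exceeds $u$. For large $u$, the point $\psi(u)$ lies in $(0,1)$ but beyond that interval, which gives (10).

The estimator depends on $A$ only through $\psi$. Since $\psi$ is nonincreasing and integrable, we can choose $T_q\ge2^q$ so large that
$$3\sum_{j\ge0}\psi\Big(\frac{\log\log T_q}{q}+\frac j{2q^2}\Big)\le\delta_q . \tag{11}$$
Use these constants in (4). Starting from $r=r_n$, with $q=q_n$ and $k=L_n(r)$, test the inequalities
$$L_n\big(r+2\psi(q^{-1}\log k)\big)\le(1+1/q)k, \tag{12}$$
$$L_n\big(r+\psi(q^{-1}\log\log k)\big)\le k^{1+1/q}. \tag{13}$$
If either fails, replace $r$ by the argument of $L_n$ in the first one that fails, recompute $k$, and repeat. Each replacement increases $k$, so the procedure stops. Call the final values $r_n^*$ and $k_n^*$.

A failure of (12) raises $\log k$ by at least $\log(1+1/q)\ge1/(2q)$. A failure of (13) raises $\log\log k$ by at least as much. Since $k\ge T_q$ throughout, the total increase of $r$ is bounded by the left side of (11). Therefore
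$$r_n\le r_n^*\le2r_n\le1. \tag{14}$$
This summation of increments is the argument behind Borel's growth lemma and Domar's proof [9] of Levinson's log-log theorem.

*Theorem 3:* Assume (A1) and (A2).

a) Under (A0), the $k_n^*$-NN estimator satisfies (1) and (2) for every totally bounded process.

b) Under (A0′), for every set $A$ satisfying (10), its error tends to zero almost surely on the event that all $X_i$ lie in $A$.

*Proof:* By (14), the weights satisfy (7) with $K=2$. This proves a).

For b), work on the stated event. The set $A$ is totally bounded by (10). Hence $q_n\to\infty$, $k_n^*\to\infty$, and the bias tends to zero. Let $I_n=\{i<n:\rho(X_i,X_n)\le r_n^*\}$. Fix $\theta\in(1/p,1)$ and an integer $q\ge2$ with
$$1+1/q<\theta p,\qquad 1/q<1-\theta .$$
Inequalities (12) and (13) become weaker as $q$ decreases. So for all large $n$ they hold with this fixed $q$, with $r=r_n^*$ and $k=k_n^*$.

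We first show that, almost surely, for all large $n$,
$$\max_{i\in I_n}|\xi_i|\le(k_n^*)^\theta. \tag{15}$$
For large $j$, use (10) to cover $A$ by at most $\exp((\log2^{j+1})^{1/q})=2^{o(j)}$ closed sets of diameter at most $\psi(q^{-1}\log\log2^{j+1})$. Mark the first $\lfloor2^{(j+1)(1+1/q)}\rfloor$ visits to each set. Whether time $i$ is marked is determined by $\mathcal F_{i-1}$. Thus the probability that some marked time has $|\xi_i|>2^{j\theta}$ is at most
$$M\,2^{o(j)+(j+1)(1+1/q)-j\theta p},$$
which is summable in $j$. Suppose $2^j\le k_n^*<2^{j+1}$ and $i\in I_n$. A covering set containing $X_i$ lies inside the ball counted in (13), so it has at most $(k_n^*)^{1+1/q}$ visits before time $n$. Hence $i$ is marked, and (15) follows from the Borel–Cantelli lemma.

Next fix $\Lambda\ge1$, and put
$$\eta=M\Lambda^{1-p},\qquad \xi_i'=\xi_i1\{|\xi_i|\le\Lambda\},\qquad\zeta_{ik}=|\xi_i|1\{\Lambda<|\xi_i|\le k^\theta\}.$$
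Given $\mathcal F_{i-1}$, the means of $\xi_i'$ and $\zeta_{ik}$ have norm at most $\eta$.

For large $k$, cover $A$ by at most $\exp(k^{1/q})$ nonempty sets $U$ of diameter at most $\beta_k=\psi(q^{-1}\log k)$. By (10), $\beta_k\ge1/k$. For each $U$ and each $l\in\{1,\ldots,k\}$, let $S$ consist of the first $2k$ times $i$ with $\operatorname{dist}(X_i,U)\le l/k$, or of all such times if there are fewer. Then $\{i\in S\}\in\mathcal F_{i-1}$.

Apply (3), with $u=\eta k$, to the conditionally centered versions of $1\{i\in S\}\xi_i'$ and $1\{i\in S\}\zeta_{ik}$. We may take $(a,v)=(2\Lambda,2k\Lambda^2)$ for the first and $(a,v)=(k^\theta,2\eta k^{1+\theta})$ for the second. Outside an event of probability at most $4\exp(-ck^{1-\theta})$, where $c>0$ depends only on $\eta$ and $\Lambda$, we obtain
$$\Big|\sum_{i\in S,\,i<n}\xi_i'\Big|\le3\eta k\quad\text{and}\quad\sum_{i\in S,\,i<n}\zeta_{ik}\le3\eta k\quad\text{for all }n. \tag{16}$$
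There are at most $k\exp(k^{1/q})$ pairs $(U,l)$, and $1/q<1-\theta$. So almost surely (16) holds for all pairs and all large $k$.

Given a large $n$, take $k=k_n^*$, a set $U$ containing $X_n$, and $l=\lceil kr_n^*\rceil$. The set
$$S_n=\{i<n:\operatorname{dist}(X_i,U)\le l/k\}$$
contains $I_n$, and its points are within $r_n^*+2\beta_k$ of $X_n$. By (12), $|S_n|\le(1+1/q)k\le2k$. Hence $S_n$ is the index set in (16), and $|S_n\setminus I_n|\le k/q$. Together with (15), this gives
$$\frac1k\Big|\sum_{i\in I_n}\xi_i\Big|\le\frac1k\Big(\Big|\sum_{i\in S_n}\xi_i'\Big|+\Lambda|S_n\setminus I_n|+\sum_{i\in S_n}\zeta_{ik}\Big)\le6M\Lambda^{1-p}+\frac\Lambda q .$$
Let $q\to\infty$ and then $\Lambda\to\infty$ through the integers. □

The single choice $\psi(u)=(1+u)^{-2}$ covers every set for which $\log N(r;A)$ grows at most polynomially in $1/r$. Applying b) to a sequence of balls shows that this choice handles every almost surely bounded, adaptively sampled process in $R^d$.

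The entropy condition can be dropped if we leave the NN and kernel families. We use a truncated mean, a standard device for heavy tails (see, e.g., [4]), over the cell selected in (4):
$$\tilde m_n(X_n)=\frac1{t_n}\sum_{i<n:\ c_i(q_n)=c_n(q_n)}Y_i\,1\{|Y_i|\le t_n^{1/4}\}.$$

*Theorem 4:* Assume (A0′) and (A2). In place of (A1), assume only that
$$\omega(\Lambda)=\sup_xE[|Y|1\{|Y|>\Lambda\}\,|\,X=x]\to0\quad\text{as }\Lambda\to\infty .$$
Then $\tilde m_n$ is strongly consistent for every totally bounded process.

*Proof:* Fix $q\ge2$, $c\ge1$, and $t\ge2^{q+c}$. Whether $i$ is among the first $t$ members of cell $c$ of level $q$ is determined by $\mathcal F_{i-1}$. Sum the conditionally centered variables $Y_i1\{|Y_i|\le t^{1/4}\}$ over these members. By (3) with $a=2t^{1/4}$ and $v=t^{3/2}$, the sum has norm at least $t^{7/8}$ with probability at most $2\exp(-t^{1/4}/4)$.

Each $t$ admits at most $(\log_2t)^2$ pairs $(q,c)$, so almost surely only finitely many of these events occur. Since $t_n\to\infty$, the error is eventually at most $t_n^{-1/8}+\omega(t_n^{1/4})$ plus the norm of the bias. All three terms tend to zero. □

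## VI. Necessity of the Assumptions

We first show that Corollary 1 covers every process for which consistency over all continuous $m$ is possible.

*Theorem 5:* Suppose the process $X_1,X_2,\ldots$ is not totally bounded. For every estimator there is a continuous $m:\mathcal X\to[-1,1]$ such that, with the noiseless labels $Y_i=m(X_i)$, both (1) and (2) fail.

*Proof:* Let $z_1,z_2,\ldots$ be dense in $\mathcal X$, and put $g_j(x)=\min_{l\le j}\rho(x,z_l)$. There are $\epsilon,\kappa>0$ such that, with probability at least $\kappa$, all the times
$$\nu_j=\inf\{n:g_j(X_n)>\epsilon\}$$
are finite. Since $g_j\to0$ pointwise, $\nu_j\to\infty$. Choose $\eta_j>0$ so small that
$$E_j=\{\nu_j<\infty,\ g_j(X_{\nu_j})\ge\epsilon+\eta_j\}$$
has probability at least $\kappa/2$. Put $f_j=\min\{1,(g_j-\epsilon)_+/\eta_j\}$. Every point has a neighborhood on which all but finitely many $f_j$ vanish. Thus $m_b=\cos(\sum_jb_jf_j)$ is continuous for every real sequence $b$.

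Take the $b_j$ independent, uniform on $[0,2\pi]$, and independent of the process. On $E_j$ we have $f_j(X_i)=0$ for $i<\nu_j$ and $f_j(X_{\nu_j})=1$. Given the process and the other coefficients, the estimate at time $\nu_j$ is therefore fixed, while $m_b(X_{\nu_j})$ is the cosine of a uniform angle. The error is then at least $1/2$ with conditional probability at least $1/3$.

For each $j$, such an error at time $\nu_j$ has probability at least $\kappa/6$. Hence, with probability at least $\kappa/6$, it occurs for infinitely many $j$. By Fubini's theorem the same is true for some fixed $b$, so (1) fails. For noiseless labels, (1) and (2) are equivalent. □

The next two examples share a construction. Let $\lambda_s\le1/2$ be positive, nonincreasing, and tend to zero. Let $(Z_s,d)$ be disjoint finite metric spaces with $\operatorname{diam}Z_s\le2\lambda_s$. For $s<s'$, put $d=2\lambda_s$ between points of $Z_s$ and points of $Z_{s'}$. This makes $Z=\bigcup_sZ_s$ a totally bounded metric space. Give $[0,1]\times Z$ the metric $|x-x'|+d(z,z')$, complete it, and add a point $*$ at distance $1$ from all other points. The product has diameter at most $2$, so the result is a compact metric space. We call it the space *built from* the $Z_s$.

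The first example shows that (A1) cannot be relaxed to a bound on, for instance, $E[|Y|\log^a(1+|Y|)\,|\,X=x]$.

*Theorem 6:* Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(t)=O(t^p)$ as $t\to\infty$ for every $p>1$. There is a deterministic sequence in a compact metric space with the following property. For every choice of $k_n$ and of tie-breaking based on the points alone, there are real labels satisfying (A0), (A2), and $\sup_xE[\Phi(|Y|)\,|\,X=x]<\infty$ for which the $k_n$-NN estimator has
$$\limsup_n\big(\hat m_n(X_n)-m(X_n)\big)\ge1/8\quad\text{a.s.}$$

*Proof:* Enlarging $\Phi$, we may assume $\Phi(t)\ge8t$. The sequence consists of stages $s=4,5,\ldots$, and $\lambda_s=2/s$. At stage $s$, let $R$ be one more than the number of samples in earlier stages. Choose an integer $G\ge1$ such that
$$\Phi(k)\le Gk\qquad\text{for }1\le k\le8R(2G)^s. \tag{17}$$
This is possible because $\Phi(k)/k=O(k^{1/(2s)})$.

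Let $Z_s$ consist of points $u_1,\ldots,u_G$ and disjoint sets $V_{j,g}$ of size $R(2G)^j$, for $1\le j\le s$ and $1\le g\le G$. Put $d(u_g,v)=\lambda_s$ for $v\in\bigcup_jV_{j,g}$, and let all other nonzero distances in $Z_s$ be $2\lambda_s$. Use the space built from the $Z_s$. Stage $s$ visits $((j-1)/s,v)$ once for every $j$, $g$, and $v\in V_{j,g}$. It then visits $*$ exactly $R(2G)^{s+1}$ times, and ends with the *queries* $(0,u_1),\ldots,(0,u_G)$.

Consider the query $(0,u_g)$, made at time $n$. Call the samples from $V_{j,g}$ its *own* samples of level $j$. Call those from $V_{j,g'}$, $g'\ne g$, *foreign* samples of level $j$. All other earlier samples, except visits to $*$, are foreign of level $0$.

Own samples of level $j$ are at distance $(j+1)/s$ from the query, and foreign ones are at distance at least $(j+3)/s$. The number of foreign samples of level at most $j$ is at most
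$$R+G+GR\sum_{i=1}^j(2G)^i\le R(2G)^{j+1}.$$
Suppose the highest foreign level among the $k_n$ neighbors is $j$. Then the neighbors include all own samples of level $j+1$ if $j<s$, and all visits to $*$ if $j=s$. So at most half of the neighbors are foreign. It follows that at least $k_n/4$ of them are visits to $*$, or at least $k_n/4$ are own samples.

At the own samples of this query, let $Y=k_n(J-1/\Phi(k_n))$, where $J$ is Bernoulli with mean $1/\Phi(k_n)$. Do this for every query. Let $Y=1$ at $*$ and $Y=0$ elsewhere. Then $m$ is the indicator of the isolated point $*$, all labels are at least $-1/8$, and $E[\Phi(|Y|)\,|\,X=x]\le1+\Phi(1)$.

If at least $k_n/4$ neighbors are visits to $*$, the estimate is surely at least $1/8$. Otherwise at least $k_n/4$ are own samples, so $k_n\le8R(2G)^s$. By (17), some own neighbor then has $J=1$ with probability at least $1-e^{-1/(4G)}\ge1/(8G)$. On that event the estimate is at least $7/8$.

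Different queries have disjoint sets of own samples. We thus have independent events, each forcing an error of at least $1/8$, whose probabilities sum to at least $1/8$ in every stage. The second Borel–Cantelli lemma finishes the proof. □

The second example shows that (9) is the exact growth condition on covering numbers under adaptive sampling. As in [2], the sampler makes a spurious pattern out of noise. Here it does so for all neighborhood sizes at once, so that even a choice of $k_n$ based on the labels, or on $m$ itself, cannot help. The factor $4/r$ in the statement does not affect the convergence of the integral.

*Theorem 7:* Let $H:(0,1]\to[3,\infty)$ be nonincreasing, with $\int_0^1\log\log H(r)\,dr=\infty$. There is a compact metric space with $N(r;\mathcal X)\le4H(r)/r$ for $r\le1$, and a process with labels in $\{0,1\}$ satisfying (A0′) and (A2), for which the following holds. Almost surely, for infinitely many $n$, the $k$-NN estimate exceeds $m(X_n)$ by at least $1/6$ for every $1\le k<n$, however ties are broken.

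*Proof:* For $j\ge1$, let $8\gamma_j$ be the length of $\{r\in(0,1]:\log\log H(r)\ge3j\}$. The $\gamma_j$ are positive, nonincreasing, at most $1/8$, and tend to zero. Moreover $\sum_j\gamma_j=\infty$, and since $e^3>20$,
$$r<8\gamma_j\quad\text{implies}\quad H(r)\ge\exp(20^j). \tag{18}$$
Split the positive integers into consecutive blocks $\{a_s,\ldots,b_s\}$, $s\ge1$, ending each block as soon as its $\gamma_j$ sum to at least $1$. Put $\lambda_s=2\gamma_{a_s}$. For $j$ in block $s$, put $x_j=\sum_{a_s\le i<j}\gamma_i\in[0,1)$.

Take disjoint sets $V_j$ of size $10^j$. Say that $v\in V_j$ has *level* $j$, and write $g(v)=2\gamma_j$. Let $U_s$ be the union of the $V_j$ over block $s$, and let $Z_s=U_s\cup\{0,1\}^{U_s}$. For distinct $v,v'\in U_s$ and distinct $\sigma,\sigma'\in\{0,1\}^{U_s}$, define
$$\begin{aligned}
d(v,v')&=\max\{g(v),g(v')\},\\
d(\sigma,\sigma')&=\max\{g(v):\sigma_v\ne\sigma'_v\},\\
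d(\sigma,v)&=\lambda_s+g(v)(1-\sigma_v).
\end{aligned}$$
The first two formulas give ultrametrics bounded by $\lambda_s$. The third takes values in $[\lambda_s,2\lambda_s]$ and is $1$-Lipschitz in each argument. Hence $d$ is a metric on $Z_s$. Let $\mathcal X$ be the space built from the $Z_s$.

To bound the covering numbers, fix $r\le1$ and let $j$ be the largest index with $8\gamma_j>r$. If there is none, then $\operatorname{diam}Z\le r/2$. Otherwise the following sets have diameter at most $r/2$ and cover $Z$:

- the union of all $Z_s$ with $a_s>j$;
- the set of points $v$ of level above $j$ in the block containing $j$;
- the singletons $\{v\}$ of level at most $j$;
- for each block with $a_s\le j$, the classes of vectors $\sigma$ that agree on all levels up to $j$.

Their number is at most $2+2\cdot10^j+j\,4^{10^j}\le\exp(20^j)$, which is at most $H(r)$ by (18). Therefore $N(r;\mathcal X)\le1+\lceil2/r\rceil H(r)\le4H(r)/r$.

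Let the label be $1$ at $*$ and a fair coin elsewhere, so that $m$ is continuous. Stage $s$ visits $(x_j,v)$ once for each $j$ in block $s$ and each $v\in V_j$. It then visits $*$ exactly $10^{b_s+1}$ times. It ends with the query $(0,\sigma)$, where $\sigma_v$ is the label observed at $(x_j,v)$. This process satisfies (A0′). By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely every sufficiently high level $j$ has at least $0.4\cdot10^j$ ones. Take $s$ so large that this holds for all $j\ge a_s$.

For $j$ in block $s$, the ones of level $j$ are at distance $\lambda_s+x_j$ from the query, and the zeros are at distance $\lambda_s+x_j+2\gamma_j$. These zeros are strictly farther than the ones of level $j+1$ if $j<b_s$, and strictly farther than $*$ if $j=b_s$. Zeros from earlier stages are at distance at least $2\lambda_s$, so they are strictly farther than the ones of level $a_s$.

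Now take the $k$ nearest neighbors of the query, for any $k$. If they include no zero, the estimate is $1$. Otherwise let $j$ be the highest level in block $s$ that contributes a zero, with $j=a_s-1$ if there is none. Counting also the $s-1\le j$ earlier queries, the neighbors include at most
$$\sum_{i=1}^j10^i+j\le2\cdot10^j$$
zeros. They include all ones of level $j+1$ if $j<b_s$, and all visits to $*$ if $j=b_s$. In either case they include at least $4\cdot10^j$ ones. The estimate is thus at least $2/3$, while $m=1/2$ at the query. □

## VII. Remarks

A new rule is needed for Corollary 1. The rule of [16] minimizes $1/k+d_n(k)$, where $d_n(k)$ is the distance from $X_n$ to its $k$th nearest neighbor. It is not strongly consistent, even on $[0,1]$ with $p=2$. To see this, build a sequence in stages. In each stage, take a positive multiple $\ell$ of $10$ that is at least ten times the number of earlier samples. Split $[0,1)$ into half-open intervals of length $5/\ell$, and select $\ell/10$ of them containing no earlier sample. In each selected interval, sample $\ell+1$ distinct points within $\ell^{-2}/4$ of the midpoint. At the last of these points, $d_n(\ell)\le\ell^{-2}/2$ and every other earlier sample is at distance at least $2/\ell$, so the rule chooses $k=\ell$.

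Give these points the labels $\ell(J-\ell^{-2})$, with $J$ Bernoulli of mean $\ell^{-2}$, and put $Y=0$ elsewhere. Then $m=0$ and the second moments are at most $1$. Independently for each selected interval, the estimate at its last point is at least $0.9$ with probability at least $1/(2\ell)$. These probabilities sum to at least $1/20$ in each stage, so almost surely such errors occur infinitely often.

Theorem 7 is not limited to uniform weights. Any weighted average whose weights do not increase with distance from $X_n$ is a convex combination of $k$-NN estimates. Kernel estimators with nonincreasing kernels therefore fail on the same example, whatever the bandwidth. By Theorem 4, the estimation problem itself remains solvable there.

Theorems 6 and 7 are worst-case statements over spaces, and a particular space may admit weaker conditions. In particular, we have not characterized the individual compact spaces on which some NN rule is strongly consistent under all adaptive sampling.
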